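\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}
  {\endinnercustomthm}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ex}{\operatorname{ex}}

\title{Subdivided Cliques and Shallow Clique Minors\\
in Preferential Attachment Graphs:\\ Sharp Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preferential attachment graph grows by adding vertices with $m$ edges each,
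whose other ends are chosen proportionally to the current degrees. For
$m\ge2$, such a graph on $n$ vertices is known to contain a one-subdivided
clique of size $(\log n)^{1/4}$ asymptotically almost surely (a.a.s.). We show
that in the Bollob\'as--Riordan model with fixed $m\ge 2$ the largest
one-subdivided clique a.a.s.\ has size
$(\frac{m^2-1}{4}+o(1))\log n/\log\log n$. More generally, for every fixed
$s\ge1$ the largest $s$-subdivided clique a.a.s.\ has size
\[
\frac{\kappa_s(\log n)^s}{s\log\log n-2\log\log\log n+O(1)},
\]
with an explicit constant $\kappa_s=\kappa_s(m)$. For $s=2r$ the same formula
gives the size of the largest $r$-shallow clique minor, for which the previous
upper bound was $(\log n)^{O(r^2)}$. The proofs rest on a joint Poisson
approximation for the numbers of short paths between old vertices.
\end{abstract}

\section{Introduction}

Many real networks have few edges per vertex and yet contain hubs of enormous
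degree. Barab\'asi and Albert~\cite{BA} explained this by \emph{preferential
attachment}: vertices arrive one at a time, and each sends $m$ edges to
vertices picked with probability proportional to their degree. We write
$G_m^n$ for the resulting graph on $n$ vertices, in the rigorous version of
Bollob\'as and Riordan~\cite{BRdiam}.

A small number of edges does not by itself make a graph simple. The sparsity
theory of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO} therefore measures
the cliques that appear when short paths, or subgraphs of small radius, are
contracted. A graph class is \emph{nowhere-dense} if these cliques have bounded
size for each radius, and \emph{somewhere-dense} otherwise. On nowhere-dense
classes, first-order properties can be decided in almost linear
time~\cite{GKS}. It is thus natural to ask how large these cliques are in
$G_m^n$. For $m=1$ the graph is a forest with loops, so we assume $m\ge2$.

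Demaine et al.~\cite{Demaine} found one-subdivided cliques of any fixed size
with non-vanishing probability. Dreier, Kuinke and Rossmanith~\cite{DKR1}
proved that $G_m^n$ is asymptotically almost surely (a.a.s.) somewhere-dense.
Their main theorem provides a one-subdivided clique of size
$\lfloor(\log n)^{1/4}\rfloor$ with probability at least
$1-\exp(-c(\log n)^{1/4})$. They later showed~\cite{DKR2} that $r$-shallow
clique minors a.a.s.\ have size at most $(\log n)^{O(r^2)}m^{O(r)}$. The size
is therefore polylogarithmic, but these bounds do not determine the exponent
at any depth. For every fixed $m$ and every fixed depth we determine the
exponent, the leading constant and the second-order term.

\paragraph{Subdivided Cliques.}
An $s$-subdivided clique of size $k$ is obtained from $K_k$ by placing $s$ new
vertices on every edge. For a permutation $\pi$ of $\{1,\dots,s\}$ let
$\val(\pi)$ be its number of \emph{valleys}, that is, of positions $1<t<s$ with
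$\pi(t-1)>\pi(t)<\pi(t+1)$. We define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_s&=\frac{(m^2-1)m^{s-1}}{2^{s+1}\,s!}
   \sum_{\pi}\Bigl(1-\frac1{m^2}\Bigr)^{\val(\pi)},\\
k_s(n)&=\frac{\kappa_s(\log n)^s}{s\log\log n-2\log\log\log n}.
\end{aligned}
\end{equation}
The first values are
\[
\kappa_1=\frac{m^2-1}{4},\qquad \kappa_2=\frac{m(m^2-1)}{8},\qquad
\kappa_3=\frac{(m^2-1)(3m^2-1)}{48}.
\]

\begin{customthm}{\ref{thm:lower}}
Fix $m\ge2$ and $s\ge1$. There are $c,C>0$ such that for large $n$, with
probability at least $1-\exp(-c\log n/(\log\log n)^4)$, the graph $G_m^n$
contains an $s$-subdivided clique of size at least
$k_s(n)-C(\log n)^s/(\log\log n)^2$.
\end{customthm}

The case $s=1$ improves both the size and the probability in the main theorem
of~\cite{DKR1}.

\paragraph{Shallow Minors.}
The size in Theorem~\ref{thm:lower} is optimal up to the value of $C$. Nothing
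more is gained by allowing shorter paths, or by contracting arbitrary subgraphs
of the corresponding radius.

\begin{customthm}{\ref{thm:upper}}
Fix $m\ge2$ and $s\ge1$. There is a $C>0$ such that a.a.s.\ every
$({\le}s)$-subdivided clique in $G_m^n$ has size at most
$k_s(n)+C(\log n)^s/(\log\log n)^2$. If $s=2r$, then a.a.s.\ the same bound
holds for every $r$-shallow clique minor of $G_m^n$.
\end{customthm}

\paragraph{Paths Between Old Vertices.}
Both theorems come from one description of the short paths between the first
$(\log n)^{s+1/2}$ vertices (Theorem~\ref{thm:poisson}). After setting aside a
few of the very oldest, we give each of these vertices $i$ a random weight
$y_i$. We count the paths from $i$ to $j$ through $s$ much younger vertices.
Given the weights, these counts are close to independent Poisson variables with
means about $y_iy_j$. They are also almost independent of all other short paths
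between these vertices, which is what the upper bound needs.

Several ingredients come from earlier work. Hubs are joined through younger
vertices in~\cite{DKR1}, and before that in the study of
distances~\cite{DHH,DMM}. Das and Ghosh~\cite{DG} found the growth rate of the
number of common neighbors of one fixed pair. Our weights come from the pairing
representation of~\cite{BRdiam}, written with exponential variables as in
Pittel~\cite{Pittel}, and the approximation is an application of the
Chen--Stein method~\cite{BHJ}. It leads to a random graph of Norros--Reittu
type~\cite{NR}. Janson, {\L}uczak and Norros~\cite{JLN} found the first-order
clique number of such graphs with independent power-law weights by separating
heavy from light vertices. We use their idea, with finer weight classes to
reach the second-order term. Excluding small dense subgraphs outside a core of
old vertices by a union bound, as we do in Section~\ref{sec:young}, is a
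strategy used in~\cite{DKR3}. Here it has to work for a core that is only
slightly larger than the clique itself.

\section{Preliminaries}

We write $\P$ for probability and $\E$ for expectation. Logarithms are natural
and $[n]=\{1,\dots,n\}$. The integers $m\ge2$ and $s\ge1$ are fixed and $n$ is
sufficiently large. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only
on $m$ and $s$. An event holds a.a.s.\ if its probability tends to one as
$n\to\infty$.

\subsection{The Preferential Attachment Graph Model}

The graph $G_1^1$ is the vertex $1$ with a loop. To obtain $G_1^t$ from
$G_1^{t-1}$, add the vertex $t$ and one edge leaving it. This edge ends in
$u<t$ with probability $\deg(u)/(2t-1)$, where the degree is taken in
$G_1^{t-1}$, and it is a loop with probability $1/(2t-1)$. The multigraph
$G_m^n$ on $[n]$ arises from $G_1^{mn}$ by identifying $m(v-1)+1,\dots,mv$ into
one vertex $v$, for each $v\in[n]$. We call these $m$ numbers the \emph{slots}
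of $v$. Each slot sends out one edge, and the other end of this edge in $G_m^n$
is the \emph{target} of the slot. Every slot $a$ of $v$ satisfies
$v\le a\le mv$.

\subsection{Sparsity}

\begin{definition}[Subdivided clique]
An \emph{$s$-subdivided clique} of size $k$ consists of $k$ \emph{principal
vertices} and, for each pair of them, a connecting path with exactly $s$ inner
vertices. Inner vertices are not principal and lie on only one of the paths. In
a \emph{$({\le}s)$-subdivided clique} the paths have at most $s$ inner vertices.
\end{definition}

The $({\le}2r)$-subdivided cliques in a graph are the models of its
\emph{$r$-shallow topological clique minors}.

\begin{definition}[Shallow clique minor~\cite{NO}]
An \emph{$r$-shallow clique minor} of size $k$ in $G$ consists of disjoint
\emph{branch sets} $B_1,\dots,B_k\subseteq V(G)$ and \emph{centers}
$c_i\in B_i$, such that any two branch sets are joined by an edge and every
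vertex of $B_i$ is within distance $r$ of $c_i$ in $G[B_i]$.
\end{definition}

Cutting each path in the middle turns a $({\le}2r)$-subdivided clique into an
$r$-shallow clique minor of the same size.

\subsection{The Pairing Representation}

Let $\Gamma_0=0$ and let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of
independent exponential variables with mean one. We write $\Gamma$ for the
whole sequence and set
\[
R_a=\sqrt{\Gamma_a},\qquad \xi_u=\Gamma_{mu}-\Gamma_{m(u-1)}.
\]
The $\xi_u$ are independent and identically distributed. Their moments
$\mu_d=\E[\xi_u^d]$ are all finite, and $\mu_0=1$, $\mu_1=m$, $\mu_2=m(m+1)$.

\begin{proposition}[\cite{BRdiam}, see also {\cite[Section 2]{Pittel}}]
The graph $G_m^n$ can be constructed together with $\Gamma$ so that, given
$\Gamma$, the targets of the $mn$ slots are independent, and a slot $a$ of $v$
has target $u<v$ with probability
\begin{equation}\label{eq:p}
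p(a,u)=\frac{R_{mu}-R_{m(u-1)}}{R_a}=\frac{\xi_u}{(R_{mu}+R_{m(u-1)})R_a}.
\end{equation}
\end{proposition}

Bounds of the following kind go back to Bollob\'as and Riordan~\cite{BRsurvey}.
We include a short proof.

\begin{lemma}\label{lem:subgraph}
For every $f\ge1$ there is a constant $C_f=C_f(m)$ such that every simple graph
$F$ with $V(F)\subseteq[n]$ and $f$ edges satisfies
\[
\P[F\subseteq G_m^n]\le C_f\prod_{v\in V(F)}v^{-\deg_F(v)/2}.
\]
\end{lemma}
\begin{proof}
Different edges of $F$ must come from different slots, and there are at most
$m^f$ ways to choose the slots. For each choice, the probability given $\Gamma$
is a product of $f$ terms $p(a,u)$. By H\"older's inequality it suffices to
bound the $f$th moment of $\sqrt{uv}\,p(a,u)$ uniformly over $u<v$ and slots
$a$ of $v$. This is trivial for $v\le2f$. For $v>2f$ we use
\[
\sqrt{uv}\,p(a,u)\le\frac{\sqrt u\,\xi_u}{R_{mu}}\cdot\frac{\sqrt v}{R_a}
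\]
and bound the $2f$th moment of each factor. For integers $b>d\ge1$ we have
$\E[\Gamma_b^{-d}]=1/((b-1)\cdots(b-d))$. This handles the second factor and,
together with the Cauchy--Schwarz inequality, the first factor for $u>2f$. For
$u\le2f$ the first factor is at most $\sqrt{2f\xi_u}$, since
$\Gamma_{mu}\ge\xi_u$.
\end{proof}

\section{Short Paths in Preferential Attachment Graphs}\label{sec:paths}

The goal of this section is the Poisson approximation in
Theorem~\ref{thm:poisson}. We first collect the properties of $\Gamma$ that we
need, then compute the expected number of paths between two old vertices, and
finally show that different paths hardly interact.

The following notation is used in the rest of the paper:
\begin{gather*}
L=\log n,\qquad \varepsilon=\frac1{\log L},\qquad A=\kappa_sL^s,\qquad
M=\varepsilon^2L^s,\\
\ell=\log M,\qquad J=\lceil4\log\ell\rceil,\qquad T=L^{s+1/2}.
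\end{gather*}
Thus $k_s(n)=A/\ell$, and $M$ is the order of the error term in our theorems.
Note that $\varepsilon\ell=\Theta(1)$, $A=\Theta(\ell^2M)$ and
$\log T=O(\ell)$. The candidates for principal vertices and their weights are
\[
W=\{u\in[n]:M<u\le T\},\qquad y_u=\xi_u\sqrt{\frac{A}{\mu_2u}}.
\]
We also need a threshold $K$ with $L^{1/4}\le\log K\le\varepsilon L$, so that
$K>T$. All estimates in this section are uniform in $K$.

\subsection{Regular Weights}

For an integer $b$ let $N_b$ be the number of $u\in W$ with $y_u^2\ge\ell+b$.
We call $\Gamma$ \emph{regular} if the following three conditions hold.
\begin{itemize}
\item[(R1)] $|\Gamma_a-a|\le\varepsilon a$ for all $a\ge M$, and
$\xi_u\le L^2$ for all $u\le n$.
\item[(R2)] $\bigl|\sum_{K<u\le z}\xi_u^d/u-\mu_d\log(z/K)\bigr|\le1$ for
$d\in\{0,1,2\}$ and all real $z\in[K,n]$.
\item[(R3)] $|N_b-A/(\ell+b)|\le3M$ for all integers $b$ with $|b|\le J$.
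\end{itemize}

\begin{lemma}\label{lem:regular}
$\Gamma$ is regular with probability at least
$1-O(1/K)-\exp(-\Omega(\varepsilon^4L))$.
\end{lemma}
\begin{proof}
Chernoff bounds give
$\P[|\Gamma_a-a|>\varepsilon a]\le2e^{-\varepsilon^2a/4}$ and
$\P[\xi_u>L^2]\le2^me^{-L^2/2}$. Summing over $a\ge M$ and $u\le n$, and using
$\varepsilon^2M\ge\varepsilon^4L$, shows that (R1) fails with probability at
most $\exp(-\Omega(\varepsilon^4L))$.

The sum in (R2) has expectation $\mu_d\log(z/K)+O(1/K)$. Its terms are
independent and their variances add up to $O(1/K)$. By Kolmogorov's maximal
inequality, (R2) fails with probability $O(1/K)$.

For (R3) let $U=A\xi_1^2/(\mu_2(\ell+b))$. Then
$\P[y_u^2\ge\ell+b]=\P[U\ge u]$, and
\[
\sum_{u\ge1}\P[U\ge u]=\E\lfloor U\rfloor=\frac{A}{\ell+b}+O(1).
\]
The terms with $u\le M$ contribute at most $M$. Those with $u>T$ contribute at
most $\sum_{u>T}\E[U^2]/u^2=O(L^{2s}/T)=o(M)$. Hence
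$|\E[N_b]-A/(\ell+b)|\le2M$. Now $N_b$ is a sum of independent indicators with
mean $\Theta(\ell M)$, so it deviates from its mean by more than $M$ with
probability at most $\exp(-\Omega(M/\ell))\le\exp(-\Omega(\varepsilon^3L))$. A
union bound over $b$ completes the proof.
\end{proof}

For the rest of this section we condition on a regular $\Gamma$. By (R3),
\begin{equation}\label{eq:levels}
N_b-N_{b+1}\le\frac{A}{(\ell+b)(\ell+b+1)}+6M=O(M)\qquad(-J\le b<J).
\end{equation}
If $a$ is a slot of $v$, then (R1) and \eqref{eq:p} yield
\begin{align}
p(a,u)&=(1+O(\varepsilon))\frac{\xi_u}{2m\sqrt{uv}}&&(M<u<v),\label{eq:fine}\\
p(a,u)&\le\frac{L^{O(1)}}{\sqrt{uv}}&&(1\le u<v).\label{eq:crude}
\end{align}
Indeed, for $u>M$ the second estimate follows from the first. For $u\le M<v$ we
have $p(a,u)\le R_{m\lceil M\rceil}/R_a=O(\sqrt{M/v})=O(M/\sqrt{uv})$, and for
$v\le M$ we have $p(a,u)\le1\le M/\sqrt{uv}$.

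\subsection{The Expected Number of Paths}

A \emph{route} is an undirected path in the complete graph on $[n]$ with two
different ends in $W$ and at most $s$ inner vertices, together with a choice of
slots: each edge receives a slot of its larger end, and different edges receive
different slots. The route is \emph{present} if the target of each chosen slot
is the smaller end of its edge. A route is \emph{late} if it has exactly $s$
inner vertices and all of them are larger than $K$. All other routes are
\emph{exceptional}.

For an unordered pair $ij$ of vertices of $W$ let $X_{ij}$ be the number of
present late routes with ends $i$ and $j$, and let $\lambda_{ij}$ be its
expectation given $\Gamma$. To compute $\lambda_{ij}$ we need an iterated
version of (R2).

\begin{lemma}\label{lem:ordered}
Let $1\le t\le s$ and $d_1,\dots,d_t\in\{0,1,2\}$. Uniformly for $z\in[K,n]$,
\[
S_t(z):=\sum_{K<v_1<\dots<v_t\le z}\ \prod_{h=1}^t\frac{\xi_{v_h}^{d_h}}{v_h}
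=\mu_{d_1}\cdots\mu_{d_t}\frac{(\log(z/K))^t}{t!}+O(L^{t-1}).
\]
\end{lemma}
\begin{proof}
The case $t=1$ is (R2). For $t\ge2$ we have
$S_t(z)=\sum_{K<v\le z}S_{t-1}(v-)\,\xi_v^{d_t}/v$, where $S_{t-1}(v-)$ is the
left limit. The induction hypothesis applies to this limit because its main
term is continuous. By (R2), its error terms add up to
$O(L^{t-2})\cdot O(L)$. For the main term, integration by parts and (R2) give
\[
\sum_{K<v\le z}(\log(v/K))^{t-1}\frac{\xi_v^{d_t}}{v}
=\mu_{d_t}\frac{(\log(z/K))^t}{t}+O(L^{t-1}),
\]
since $(\log(v/K))^{t-1}$ is increasing in $v$ and at most $L^{t-1}$.
\end{proof}

\begin{lemma}\label{lem:mean}
Uniformly over all pairs in $W$, we have
$\lambda_{ij}=(1+O(\varepsilon))\,y_iy_j$.
\end{lemma}
\begin{proof}
Consider a path $i,u_1,\dots,u_s,j$ with $u_1,\dots,u_s>K$. Let $d_t$ be the
number of neighbors of $u_t$ on the path that are larger than $u_t$. Then $u_t$
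provides the slots of $2-d_t$ edges. It can do so in $\nu_{d_t}$ ways, where
$\nu_0=m(m-1)$, $\nu_1=m$ and $\nu_2=1$. The ends $i$ and $j$ provide no slots.
By \eqref{eq:fine},
\[
\lambda_{ij}=\frac{1+O(\varepsilon)}{(2m)^{s+1}}\cdot\frac{\xi_i\xi_j}{\sqrt{ij}}
\sum_{u_1,\dots,u_s}\ \prod_{t=1}^s\frac{\nu_{d_t}\xi_{u_t}^{d_t}}{u_t},
\]
where the sum is over sequences of distinct vertices in $(K,n]$.

We group the sequences by their relative order $\pi$, which determines
$d_1,\dots,d_s$. By Lemma~\ref{lem:ordered} and
$\log(n/K)=(1+O(\varepsilon))L$, the group of $\pi$ contributes
$(1+O(\varepsilon))\frac{L^s}{s!}\prod_t\nu_{d_t}\mu_{d_t}$. For $d=0,1,2$ the
factor $\nu_d\mu_d$ equals $m(m-1)$, $m^2$ and $m(m+1)$, respectively.

We have $d_t=2$ exactly at the valleys of $\pi$. The sequence
$i,u_1,\dots,u_s,j$ begins with an ascent and ends with a descent, so $d_t=0$
for exactly $\val(\pi)+1$ positions. Therefore
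\[
\prod_{t=1}^s\nu_{d_t}\mu_{d_t}
=m^{2s}\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac1{m^2}\Bigr)^{\val(\pi)}.
\]
Summing over $\pi$ and comparing with \eqref{eq:kappa} gives
\[
\lambda_{ij}=(1+O(\varepsilon))\frac{\kappa_sL^s}{m(m+1)}\cdot
\frac{\xi_i\xi_j}{\sqrt{ij}}=(1+O(\varepsilon))\,y_iy_j.\qedhere
\]
\end{proof}

\subsection{Poisson Approximation}

Let $p_\alpha$ be the probability that the route $\alpha$ is present, and
$p_{\alpha\gamma}$ the probability that both $\alpha$ and $\gamma$ are present.
For a late route $\alpha$ and an arbitrary route $\gamma$ we write
$\gamma\sim\alpha$ if $\gamma$ contains an inner vertex of $\alpha$. Since
$K>T$, such a vertex is also an inner vertex of $\gamma$. Note that
$\alpha\sim\alpha$.

\begin{lemma}\label{lem:overlap}
We have
\[
\Delta:=\sum_{\alpha\text{ \rm late}}\Bigl(\sum_{\gamma\sim\alpha}p_\alpha p_\gamma
+\sum_{\gamma\sim\alpha,\ \gamma\ne\alpha}p_{\alpha\gamma}\Bigr)
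\le L^{O(1)}K^{-1/2}.
\]
\end{lemma}
\begin{proof}
To each nonzero term we associate a multigraph $F$ on the vertices of $\alpha$
and $\gamma$. For a term $p_\alpha p_\gamma$ it has all edges of both routes,
counted separately. For a term $p_{\alpha\gamma}$ we identify edges with the
same slot; such edges have the same ends because $p_{\alpha\gamma}>0$. By
\eqref{eq:crude}, in both cases the term is at most
$L^{O(1)}\prod_{v\in V(F)}v^{-\deg_F(v)/2}$.

We claim that some inner vertex of $\alpha$ has degree at least three in $F$.
In the first case a shared inner vertex has degree four. Suppose the claim
fails in the second case. Then at every inner vertex of $\alpha$ that lies on
$\gamma$, both routes use the same two edges with the same slots. Starting at a
shared inner vertex and following $\alpha$ in both directions, we find that
$\gamma$ contains all $s+1$ edges of $\alpha$. As $\gamma$ has at most $s+1$
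edges, $\gamma=\alpha$, a contradiction.

There are $O(1)$ isomorphism types of $F$, and each $F$ belongs to $O(1)$
terms. Fix a type and sum over the positions of its vertices. A vertex of
degree one lies in $W$ and contributes a factor of at most $T$. The vertex from
the claim contributes at most $\sum_{v>K}v^{-3/2}=O(K^{-1/2})$. Every other
vertex contributes at most $\sum_{v\le n}1/v\le1+L$.
\end{proof}

Let $X=(X_{ij})$ and let $Y$ be the set of present exceptional routes. Given
$\Gamma$, let $Z=(Z_{ij})$ be independent Poisson variables with means
$\lambda_{ij}$, independent of the targets of all slots.

\begin{theorem}\label{thm:poisson}
Let $L^{1/4}\le\log K\le\varepsilon L$ and condition on a regular $\Gamma$.
\begin{enumerate}
\item With probability at least $1-L^{O(1)}K^{-1/2}$, no two present late routes
share an inner vertex.
\item The total variation distance between the laws of $(X,Y)$ and $(Z,Y)$ is
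at most $L^{O(1)}K^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement fails with probability at most $\Delta$.

For the second, fix a pair $ij$. Let $Q$ consist of $Y$ and all coordinates of
$X$ other than $X_{ij}$. We compare $(X_{ij},Q)$ with $(Z_{ij},Q)$. By
\cite[Lemma 1.1.1]{BHJ}, for every set $B$ of nonnegative integers there is a
function $g_B$ with $|g_B|\le1$ and
\[
\lambda_{ij}\,g_B(x+1)-x\,g_B(x)=\mathbf 1[x\in B]-\P[Z_{ij}\in B]
\qquad(x=0,1,\dots).
\]
Given a set $\mathcal B$ of pairs $(x,\omega)$, put
$g(x,\omega)=g_{B(\omega)}(x)$ with
$B(\omega)=\{x:(x,\omega)\in\mathcal B\}$. Then
\begin{multline}\label{eq:stein}
\P[(X_{ij},Q)\in\mathcal B]-\P[(Z_{ij},Q)\in\mathcal B]\\
=\E\bigl[\lambda_{ij}\,g(X_{ij}+1,Q)-X_{ij}\,g(X_{ij},Q)\bigr].
\end{multline}

For a late route $\alpha$ with ends $i$ and $j$, redirect the slots of $\alpha$
so that $\alpha$ becomes present, and leave all other slots unchanged. Let
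$X_{ij}^\alpha$ and $Q^\alpha$ be the resulting values. Since the slots are
independent, the new targets have the law of the old ones conditioned on
$\alpha$ being present. Hence \eqref{eq:stein} equals
\[
\sum_\alpha p_\alpha\E\bigl[g(X_{ij}+1,Q)-g(X_{ij}^\alpha,Q^\alpha)\bigr].
\]
All slots of $\alpha$ belong to its inner vertices, so the redirection affects
only routes $\gamma\sim\alpha$. Thus $(X_{ij}^\alpha,Q^\alpha)=(X_{ij}+1,Q)$,
unless some $\gamma\sim\alpha$ is present before the redirection or some
$\gamma\sim\alpha$ with $\gamma\ne\alpha$ is present after it. This has
probability at most
\[
\sum_{\gamma\sim\alpha}p_\gamma
+\sum_{\gamma\sim\alpha,\ \gamma\ne\alpha}\frac{p_{\alpha\gamma}}{p_\alpha}.
\]
So the distance between $(X_{ij},Q)$ and $(Z_{ij},Q)$ is at most
$2\Delta_{ij}$, where $\Delta_{ij}$ is the part of $\Delta$ in which $\alpha$
has ends $i$ and $j$.

This distance does not increase if, on both sides, some other coordinates of
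$X$ are overwritten by the corresponding independent coordinates of $Z$. We may
therefore replace the coordinates one at a time. The total distance is at most
$2\sum_{ij}\Delta_{ij}=2\Delta$, and Lemma~\ref{lem:overlap} applies.
\end{proof}

\section{Preferential Attachment Graphs Contain Large Subdivided Cliques}

Let $H$ be the graph on $W$ in which $ij$ is an edge if $X_{ij}\ge1$, and define
$H^*$ in the same way from $Z$. Given $\Gamma$, the pairs of $H^*$ are
independent, and $ij$ is missing with probability $e^{-\lambda_{ij}}$.

The idea of this section is to take all vertices with $y_u^2\ge\ell$. Two of
them are non-adjacent with probability $O(e^{-\ell})=O(1/M)$, and this
probability drops exponentially as the squared weights move away from $\ell$.
Each unit interval of squared weights near $\ell$ holds only $O(M)$ vertices.
So we expect only $O(M)$ missing pairs, and we can afford to delete one vertex
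from each.

\begin{lemma}\label{lem:heavy}
Given a regular $\Gamma$, the graph $H^*$ has a clique of size at least
$A/\ell-O(M)$ with probability at least $1-e^{-M}$.
\end{lemma}
\begin{proof}
Let $S=\{u\in W:y_u^2\ge\ell\}$. By (R3), $|S|\ge A/\ell-3M$ and
$|S|=O(\ell M)$. For $u\in S$ let $b_u=\min(J,\lfloor y_u^2-\ell\rfloor)$. For
distinct $i,j\in S$ we have
\[
y_iy_j\ge\sqrt{(\ell+b_i)(\ell+b_j)}\ge\ell+\frac{b_i+b_j}2-\frac{J^2}{8\ell}.
\]
Since $\varepsilon\ell=O(1)$ and $J^2=o(\ell)$, Lemma~\ref{lem:mean} gives
$\lambda_{ij}\ge\ell+(b_i+b_j)/2-O(1)$. The expected number of missing pairs in
$S$ is therefore at most
\[
O\Bigl(\frac1M\Bigr)\Bigl(\sum_{u\in S}e^{-b_u/2}\Bigr)^2.
\]
By \eqref{eq:levels}, each value $b_u<J$ is taken by $O(M)$ vertices. The
vertices with $b_u=J$ contribute at most $|S|\ell^{-2}=O(M)$ to the inner sum.
Hence that sum is $O(M)$, and the expectation is at most $C_1M$ for a constant
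$C_1\ge3$.

By a Chernoff bound, more than $2C_1M$ pairs are missing with probability at
most $e^{-C_1M/3}\le e^{-M}$. Otherwise, deleting one end of every missing pair
leaves a clique of size at least $|S|-2C_1M$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\ge2$ and $s\ge1$. There are $c,C>0$ such that for large $n$, with
probability at least $1-\exp(-c\log n/(\log\log n)^4)$, the graph $G_m^n$
contains an $s$-subdivided clique of size at least
$k_s(n)-C(\log n)^s/(\log\log n)^2$.
\end{theorem}
\begin{proof}
Choose $K=e^{\varepsilon L}$. By Lemma~\ref{lem:regular},
Theorem~\ref{thm:poisson} and Lemma~\ref{lem:heavy}, except with probability
\[
O(1/K)+\exp(-\Omega(\varepsilon^4L))+L^{O(1)}K^{-1/2}+e^{-M}
\le\exp(-\Omega(\varepsilon^4L)),
\]
the graph $H$ has a clique of size at least $k_s(n)-O(M)$ and no two present
late routes share an inner vertex. Choose one present late route for each pair
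in the clique. These routes have $s$ inner vertices each, none of which lies in
$W$. They form an $s$-subdivided clique.
\end{proof}

\section{Preferential Attachment Graphs Contain No Larger Shallow Cliques}

The principal vertices of a $({\le}s)$-subdivided clique have pairwise distance
at most $s+1$. For $s=2r$, so do the centers of an $r$-shallow clique minor. We
first show that inside $W$ this property alone forces the upper bound. Then we
show that almost all principal vertices or centers lie in $W$.

\subsection{Old Vertices}

\begin{lemma}\label{lem:old}
There is a constant $C$ such that a.a.s.\ every subset of $W$ whose vertices
have pairwise distance at most $s+1$ in $G_m^n$ has size at most $A/\ell+CM$.
\end{lemma}
\begin{proof}
Choose $K=\exp(L^{1/4})$. Let $D$ be the set of pairs joined by a present
exceptional route. It is determined by $Y$, and every set as in the statement
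is a clique of $H\cup D$.

An exceptional route has fewer than $s$ inner vertices, or it has an inner
vertex that is at most $K$. By Lemma~\ref{lem:subgraph}, without conditioning,
\[
\E|D|=O\Bigl(\Bigl(\sum_{i\le T}i^{-1/2}\Bigr)^2L^{s-1}\log K\Bigr)
=O(TL^{s-3/4})=O(L^{2s-1/4}).
\]
Hence a.a.s.\ $|D|\le L^{2s-1/8}$, and by Lemma~\ref{lem:regular} a.a.s.\
$\Gamma$ is regular. Since $L^{O(1)}K^{-1/2}=o(1)$, Theorem~\ref{thm:poisson}
lets us replace $H$ by $H^*$, which is independent of $D$ given $\Gamma$. So we
fix a regular $\Gamma$ and a set $D$ of at most $L^{2s-1/8}$ pairs, and bound
the cliques of $H^*\cup D$ uniformly in these choices.

By (R3), at most $A/\ell+3M$ vertices of $W$ have $y_u^2\ge\ell$. We split the
others into the classes
\begin{align*}
V_b&=\{u\in W:\ell-b-1\le y_u^2<\ell-b\}\qquad(0\le b<J),\\
V_J&=\{u\in W:y_u^2<\ell-J\}.
\end{align*}
For distinct $i,j\in V_b$, where $0\le b\le J$, Lemma~\ref{lem:mean} gives
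$\lambda_{ij}\le\ell-b+O(1)$. Thus $ij$ is missing from $H^*$ with probability
at least $c_1e^b/M$, for a constant $c_1>0$.

Let $t_b=\lceil C_2Me^{-b/4}\rceil$, with a constant $C_2\ge1$ to be chosen. We
have $t_b=\Omega(M/\ell)$ for all $b\le J$, and so $|D|=o(t_b^2)$. Every set of
$t_b$ vertices of $V_b$ therefore contains at least $t_b^2/4$ pairs outside
$D$. It is a clique of $H^*\cup D$ with probability at most
\[
\exp\Bigl(-\frac{c_1e^b}{M}\cdot\frac{t_b^2}{4}\Bigr)
\le\exp\Bigl(-\frac{c_1C_2^2M}{4}\Bigr).
\]
For $b<J$ there are at most $2^{|V_b|}=\exp(O(M))$ such sets, by
\eqref{eq:levels}. For $b=J$ there are at most $T^{t_J}=\exp(O(C_2M))$, since
$t_J\le C_2M/\ell+1$ and $\log T=O(\ell)$. The hidden constants do not depend
on $C_2$.

If $C_2$ is large enough, then with probability at least $1-(J+1)e^{-M}$ no
class $V_b$ contains a clique of size $t_b$. In that case every clique has size
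at most $A/\ell+3M+\sum_{b=0}^Jt_b=A/\ell+O(M)$.
\end{proof}

\subsection{Young Vertices}\label{sec:young}

Beyond $T$ we can exclude even cliques of the constant size $q=4s+8$. Both
proofs count copies of a fixed graph with Lemma~\ref{lem:subgraph}.

\begin{lemma}\label{lem:youngtop}
A.a.s.\ $G_m^n$ contains no $({\le}s)$-subdivided clique of size $q$ whose
principal vertices are all larger than $T$.
\end{lemma}
\begin{proof}
There are $O(1)$ isomorphism types. In the expected number of copies of one
type, each principal vertex contributes a factor of at most
$\sum_{u>T}u^{-(q-1)/2}=O(T^{-(q-3)/2})$. Each of the at most $s\binom q2$
inner vertices contributes $O(L)$. The expectation is thus at most
\[
O\Bigl(\bigl(L^{s(q-1)/2}\,T^{-(q-3)/2}\bigr)^q\Bigr)
=O\bigl(L^{q(s-(q-3)/4)}\bigr)=O(L^{-5q/4}).\qedhere
\]
\end{proof}

In a minor, a young center could profit from old vertices elsewhere in its
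branch set. But a branching away from the center leaves one step less of the
radius, and this costs a factor $L$.

\begin{lemma}\label{lem:youngminor}
Let $s=2r$. A.a.s.\ $G_m^n$ has no $r$-shallow clique minor of size $q$ in
which all centers are larger than $T$ and all vertices of the branch sets are
larger than $M$.
\end{lemma}
\begin{proof}
We first extract a subgraph of bounded size from such a minor. Choose one edge,
called a \emph{link}, between each pair of branch sets. In each $G_m^n[B_i]$
choose a breadth-first search tree rooted at $c_i$. Let $F_i$ be its smallest
subtree containing the ends in $B_i$ of all links, and root $F_i$ at its vertex
closest to $c_i$. The center need not belong to $F_i$. Let $F$ be the union of
$F_1,\dots,F_q$ and the links.

By minimality every leaf of $F_i$ is incident with a link, and if $F_i$ is a
single vertex then it is incident with $q-1$ links. So
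$\ex(v):=\deg_F(v)-2$ is nonnegative for all $v\in V(F)$, and
\begin{equation}\label{eq:excess}
\sum_{v\in V(F_i)}\ex(v)=2(|V(F_i)|-1)+(q-1)-2|V(F_i)|=q-3.
\end{equation}

Put $r_v=r$ if $v$ is a center and $r_v=r-1$ otherwise. A downward path in
$F_i$ that starts at $v$ has at most $r_v$ edges. We partition the edges of
$F_i$ into downward paths. The root starts one path for each child. Any other
vertex with children continues the path from its parent into one child and
starts a new path for each remaining child. Then a non-root vertex $v$ starts
at most $\ex(v)$ paths, and the root $v$ starts at most $\ex(v)+2$. Hence
\begin{equation}\label{eq:size}
|V(F_i)|\le1+2r+\sum_{v\in V(F_i)}r_v\ex(v).
\end{equation}

In particular there are $O(1)$ isomorphism types of $F$ with marked centers and
marked trees. Fix one. A vertex $v$ must be placed above $\theta_v$, where
$\theta_v=T$ for centers and $\theta_v=M$ otherwise. In the expected number of
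copies it contributes a factor of at most
\[
\sum_{\theta_v<u\le n}u^{-1-\ex(v)/2}\le(1+L)\,\theta_v^{-\ex(v)/2}.
\]
We have $L^rT^{-1/2}=L^{-1/4}$ and $L^{r-1}M^{-1/2}=(\log L)/L$. So
$L^{r_v}\theta_v^{-1/2}\le L^{-1/4}$ for every $v$. By \eqref{eq:size} and
\eqref{eq:excess}, the vertices of $F_i$ together contribute at most
\[
O(L^{2r+1})\prod_{v\in V(F_i)}\bigl(L^{r_v}\theta_v^{-1/2}\bigr)^{\ex(v)}
=O\bigl(L^{s+1-(q-3)/4}\bigr)=O(L^{-1/4}).
\]
The expected number of copies is $O(L^{-q/4})=o(1)$.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Fix $m\ge2$ and $s\ge1$. There is a $C>0$ such that a.a.s.\ every
$({\le}s)$-subdivided clique in $G_m^n$ has size at most
$k_s(n)+C(\log n)^s/(\log\log n)^2$. If $s=2r$, then a.a.s.\ the same bound
holds for every $r$-shallow clique minor of $G_m^n$.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:old} and~\ref{lem:youngtop} and, for
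even $s$, of Lemma~\ref{lem:youngminor}. A $({\le}s)$-subdivided clique has at
most $M$ principal vertices in $[1,M]$, fewer than $q$ above $T$, and at most
$A/\ell+O(M)$ in $W$. Its size is at most $k_s(n)+O(M)$.

Now let $s=2r$ and consider an $r$-shallow clique minor. The branch sets are
disjoint, so at most $M$ of them meet $[1,M]$. Fewer than $q$ of the others have
a center above $T$. The remaining centers lie in $W$ and have pairwise distance
at most $2r+1=s+1$. There are at most $A/\ell+O(M)$ of them, and the same bound
follows.
\end{proof}

Since $A/\ell+O(M)=A/(\ell+O(1))$, Theorems~\ref{thm:lower}
and~\ref{thm:upper} combine into the following statement.

\begin{corollary}
Fix $m\ge2$ and $s\ge1$. A.a.s.\ the largest $s$-subdivided clique and the
largest $({\le}s)$-subdivided clique in $G_m^n$ both have size
\[
\frac{\kappa_s(\log n)^s}{s\log\log n-2\log\log\log n+O(1)}.
\]
If $s=2r$, so does the largest $r$-shallow clique minor. In particular, the
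largest one-subdivided clique a.a.s.\ has size
$(\frac{m^2-1}{4}+o(1))\log n/\log\log n$.
\end{corollary}

\section{Conclusion}

For fixed $m\ge2$ and fixed depth we obtained two results: (1) the size of the
largest $s$-subdivided clique in $G_m^n$, up to a relative error
$O(1/\log\log n)$, and (2) that $r$-shallow clique minors are no larger than
$2r$-subdivided cliques, to the same precision. Each additional subdivision
vertex per edge gains a factor of order $\log n$.

Some questions remain. We do not know whether the term $O(1)$ in the
denominator converges, nor how large the fluctuations of the clique size are.
Our estimates are not uniform in $s$, and it would be interesting to follow the
size when the depth grows with $n$. Finally, we only treated attachment
proportional to the degree. Dreier, Kuinke and Rossmanith~\cite{DKR1} also ask
about the model with an additive parameter $\delta$. For $\delta\ne0$ the
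harmonic sums in Lemma~\ref{lem:mean} become power sums, so we expect different
orders of magnitude there.

\end{document}
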